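# The Price of Normalization: A Constant-Factor Spectral Formula for Norm-Constrained Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised objectives that push a second-moment matrix toward the identity are minimized by eigenfunctions of the augmentation graph, provided the encoder is unconstrained. The theory of Adv-SSL, however, confines the encoder to a shell $B_1\le |f|\le B_2$, which eigenfunctions need not respect. We determine what this constraint costs. On every finite augmentation graph and in every representation dimension $d^*$, the constrained optimum equals an explicit maximum over potentials of a sum over eigenvalues, up to a factor $O(1+\lambda\max\{1,B_2^2/d^*\})$, where $\lambda$ is the regularization weight. Under exact whitening the factor is a universal constant. Both results follow from a Schur–Horn theorem with energy control: an embedding whose second moment is at most the identity and has trace $k$ can be replaced by a whitened embedding in exactly $k$ dimensions, with the same norms and at most a constant multiple of the Dirichlet energy.

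## 1 Introduction

Self-supervised learning seeks representations that agree on different augmentations of an image without collapsing. A widely used way to prevent collapse is to keep a second-moment matrix close to the identity. Duan, Jiao, Lin, Ma and Yang [1] build Adv-SSL and its transfer guarantee on the population problem

$$
\mathcal L^*=\min_{B_1\le |f|\le B_2}\mathcal L(f),\qquad \mathcal L(f)=\underbrace{\mathbb E|f(x_1)-f(x_2)|^2}_{\mathcal L_{\rm align}(f)}+\lambda\underbrace{\big\|\mathbb E f(x_1)f(x_2)^\top-I_{d^*}\big\|_F^2}_{\mathcal R(f)},\tag{1}
$$

where $x_1,x_2$ are two views of one image.

Existing descriptions of such optima fall into two lines. The first omits the norm constraint and obtains an eigenvalue problem [2–5]. The second places the representation on a sphere and characterizes the optimum when perfect alignment is attainable [6, 7]. Neither gives the value of (1) on a general augmentation graph.

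In [1] the constraint is regarded as harmless, and $\mathcal L^*=0$ is derived from a partition of the images into $d^*$ cells of comparable mass. That construction assigns to each view the value of its parent image, so it requires that images in different cells share no view. When views overlap, alignment, whitening and normalization compete. This raises the question studied here: *what does the norm constraint cost, and which property of the augmentations determines that cost?*

### 1.1 Contributions

- We give a spectral formula that determines $\mathcal L^*$ up to a constant factor in the parameter regime of [1] (Theorem 1). A companion formula holds for exactly whitened encoders, with a universal constant (Theorem 2). Neither needs a cluster or spectral-gap assumption, extra dimensions, or a wider shell.
- We prove the underlying rounding theorem for arbitrary weighted graphs (Theorem 3).
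- We show that the factors cannot be removed (Proposition 1). We also identify graphs on which the constraint costs only a constant factor, and graphs on which it raises the optimum from zero to order $d^*$ (Corollary 1).

### 1.2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\operatorname{sp}A$ for the eigenvalues in decreasing order. The symbol $\lesssim$ hides only universal constants. For nonnegative vectors, padded with zeros if necessary, $\gamma\prec\sigma$ means that the totals agree and that, for every $j$, the $j$ largest entries of $\gamma$ sum to at most those of $\sigma$.

We use four standard facts about symmetric matrices and majorization [8, 9].

- **Ky Fan.** The sum of the $j$ largest eigenvalues of $A$ is $\max\{\operatorname{tr}AK:0\preceq K\preceq I,\ \operatorname{tr}K=j\}$. Hence the spectrum of an average is majorized by the average of the spectra.
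- **Convexity.** If $\gamma\prec\sigma$ have the same length and $\phi$ is convex, then $\sum\phi(\gamma_i)\le\sum\phi(\sigma_i)$.
- **Schur–Horn.** If $A\succeq0$ and $(s_i)\prec\operatorname{sp}A$, then $A=\sum_i s_ia_ia_i^\top$ for some unit vectors $a_i$.
- **Hoffman–Wielandt.** $|\operatorname{sp}A-\operatorname{sp}B|\le\|A-B\|_F$.

Finally, let $D_t=\operatorname{diag}(1,\dots,1,t-\lfloor t\rfloor,0,\dots,0)$ have trace $t$, with size given by the context. Every list of numbers in $[0,1]$ with sum $t$ is majorized by $\operatorname{sp}D_t$.

### 1.3 Organization

Section 2 introduces the spectral formulas, and Section 3 states the guarantees. Section 4 compares the constrained and unconstrained optima, and Section 5 concludes. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 An Adversarial Formulation of the Norm Constraint

### 2.1 Notations

Write $k=d^*$, and fix $\lambda>0$ and $0<B_1\le B_2$. An image $z$ has law $\mathbb P_s$. Two views are obtained by applying independent uniform elements of $\{A_1,\dots,A_m\}$ to it. As in [2], we take $\mathbb P_s$ to be finitely supported. No constant below depends on the size of its support or on $m$.

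Let $\mu$ be the law of a view and $X$ its support. An encoder is any map $f:X\to\mathbb R^k$. For a map $f$ with values in any $\mathbb R^n$, put

$$
\bar f(z)=\frac1m\sum_j f(A_jz),\qquad S(f)=\int ff^\top d\mu,\qquad T(f)=\mathbb E\,\bar f(z)\bar f(z)^\top .
$$

Then $0\preceq T(f)\preceq S(f)$ and $\mathcal L_{\rm align}(f)=2\operatorname{tr}(S(f)-T(f))$. For an encoder, $\mathcal R(f)=\|T(f)-I_k\|_F^2$. The Laplacian $H$ on $L^2(\mu)$ is defined by $\langle\varphi,H\varphi\rangle=\mathcal L_{\rm align}(\varphi)$.

Besides (1), for $k\le|X|$ we consider exact whitening, in the spirit of [3, 10]:

$$
\mathcal W^*=\min\{\mathcal L_{\rm align}(f):\ S(f)=I_k,\ B_1\le|f|\le B_2\},\qquad \min\emptyset=\infty .
$$

### 2.2 A potential as the adversary

Let an adversary choose a potential $V:X\to\mathbb R$. The encoder pays $\int V|f|^2d\mu$ and is refunded

$$
\beta(V)=\int(B_2^2V_+-B_1^2V_-)\,d\mu ,
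$$

the largest payment possible inside the shell. Let $\kappa_1(V)\le\kappa_2(V)\le\cdots$ be the eigenvalues of $H+V$, and define

$$
\Lambda=\sup_V\Big\{\sum_{i\le k}\kappa_i(V)-\beta(V)\Big\}.\tag{2}
$$

The regularizer in (1) depends on $f$ only through $\bar f$. On the space $\{\bar\varphi:\varphi\in L^2(\mu)\}\subseteq L^2(\mathbb P_s)$ we therefore set

$$
Q_V(\zeta)=\inf\{\langle\varphi,(H+V)\varphi\rangle:\bar\varphi=\zeta\}.
$$

Call $V$ *admissible* if $Q_V$ is finite everywhere. In that case $Q_V$ is a quadratic form, namely a Schur complement of $H+V$. Let $\theta_1(V)\le\theta_2(V)\le\cdots$ be its eigenvalues, padded with $+\infty$. Define

$$
\mathcal D=\sup_{V\text{ admissible}}\Big\{\sum_{i\le k}\Phi(\theta_i(V))-\beta(V)\Big\},\qquad \Phi(\theta)=\lambda-\frac{(2\lambda-\theta)_+^2}{4\lambda}.\tag{3}
$$

In both formulas, $V=0$ gives the unconstrained optimum. Convex duality identifies the suprema as follows.

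**Lemma 1.**

(i) $\mathcal D$ is the infimum of $\sum_l p_l\mathcal L(f_l)$ over finite families of encoders and probability vectors $(p_l)$ such that $B_1^2\le\sum_l p_l|f_l|^2\le B_2^2$ pointwise.

(ii) $\Lambda$ is the minimum of $\mathcal L_{\rm align}(u)$ over maps $u$ of arbitrary dimension with $S(u)\preceq I$, $\operatorname{tr}S(u)=k$ and $B_1\le|u|\le B_2$.

Thus $\mathcal D\le\mathcal L^*$ and $\Lambda\le\mathcal W^*$. The difficulty lies in the reverse inequalities.

## 3 Constant-Factor Guarantees

### 3.1 Limitations of linear rounding

The natural approach projects $u$ randomly to $\mathbb R^k$. It then applies a Forster transform [11], that is, a linear map followed by renormalization, chosen to make the result white. The condition number of this map controls the increase in alignment loss, and the bounds on it in [12, 13] require expansion of the projected points.

Clustered data need not expand. For example, if $S(f)=I_k$ and $\mu(x)|f(x)|^2=1$, then $f(x)$ is orthogonal to every other value of $f$. If $u$ has such a point and its other values span at least $k$ dimensions, a generic projection has no Forster transform at all. Our construction treats clusters nonlinearly.

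### 3.2 Main results

**Theorem 1.** *Let $b=\max\{1,B_2^2/k\}$. For every $\mathbb P_s$, every family of augmentations and all $k,\lambda,B_1,B_2$ as above,*

$$
\mathcal D\le\mathcal L^*\lesssim(1+\lambda b)\,\mathcal D .
$$

**Theorem 2.** *In the same generality, for $k\le|X|$,*

$$
\Lambda\le\mathcal W^*\lesssim\Lambda .
$$

Both follow from the next statement, in which the edge weights may be unrelated to the measure.

**Theorem 3 (Schur–Horn with energy control).** *Let $\mu$ be a measure of full support on a finite set $X$, and let $\mathcal E(f)=\sum_{x,y}\alpha_{xy}|f(x)-f(y)|^2$ with $\alpha_{xy}\ge0$. Suppose that $u:X\to\mathbb R^n$ satisfies $\operatorname{sp}S(u)\prec\sigma$, where $\sigma\in\mathbb R_+^k$ and $\sigma_1\ge\dots\ge\sigma_k\ge\sigma_1/4$. Then there is $f:X\to\mathbb R^k$ with*

$$
|f|=|u|\ \text{pointwise},\qquad \operatorname{sp}S(f)\prec\sigma,\qquad \mathcal E(f)\lesssim\mathcal E(u).
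$$

*In particular, $S(f)=I_k$ when $\sigma=(1,\dots,1)$.*

**The regime of Adv-SSL.** The analysis in [1] takes $\lambda=O(1)$ and $B_1$ close to $B_2$, and its partition assumption forces $B_1^2\le k\le B_2^2$. The factor in Theorem 1 is then a constant. Since there is no additive error, $\mathcal L^*$ tends to zero along a sequence of augmentation families exactly when $\mathcal D$ does, and at the same rate.

**Sharpness.** Neither theorem can be turned into an identity.

**Proposition 1.**

(i) *For $k=1$, every $\lambda$ and every $B_1=B_2\ge6$, there is an instance with $\mathcal L^*\ge\lambda b\,\mathcal D/288>0$.*

(ii) *For every $k\ge2$ there is an instance with $\infty>\mathcal W^*\ge\frac{10}9\Lambda>0$.*

(iii) *Computing $\mathcal W^*$ is NP-hard when $k$ is part of the input, whereas $\Lambda$ is the value of a semidefinite program.*

## 4 Comparison with the Unconstrained Optimum

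By Theorem 2, the constraint costs a bounded factor exactly when no potential improves on $V=0$ in (2) by more than a bounded factor. Both possibilities occur. Call a view *isolated* if it is the only view of each image that produces it.

**Corollary 1.** *Let $B_1^2\le k\le B_2^2$ and $k\le|X|$.*

(i) *If a transitive group of permutations of $X$ preserves the law of $(x_1,x_2)$, then $\mathcal W^*\lesssim\sum_{i\le k}\kappa_i(0)$.*

(ii) *If a map $f_0$ of any dimension has $S(f_0)=I$ and $|f_0|^2\ge k$ everywhere, then $\mathcal W^*\lesssim\mathcal L_{\rm align}(f_0)$.*

(iii) *Suppose $X$ is the disjoint union of a set $O$ of $k$ isolated views and a connected component $X_0$ on which $H$ has spectral gap $\gamma$. Then the unconstrained minimum of $\mathcal L$ is zero, while*

$$
\mathcal L^*\ge(k-1)\Phi(\gamma)-\gamma B_2^2\,\mu(O).
$$

Part (i) holds even when $k$ splits an eigenspace. Part (ii) implies that a normalized and whitened representation can be reduced to any smaller dimension, keeping both properties exactly, at a constant-factor cost in alignment. In part (iii), the unconstrained encoder spends all its coordinates on rare images, and the shell forbids this.

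## 5 Conclusion

The norm-constrained optimum of Adv-SSL is governed by the spectrum of the augmentation graph in the least favorable potential. Our results concern the population problem over all encoders on a finite set of views, and they do not address training or a particular network class. The universal constants produced by the proof are large. Their best values remain open, as does the necessity of the condition $\sigma_k\ge\sigma_1/4$ in Theorem 3.

## References

[1] C. Duan, Y. Jiao, H. Lin, W. Ma, J. Z. Yang. Adv-SSL: Adversarial self-supervised representation learning with theoretical guarantees. NeurIPS, 2025.

[2] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[3] J. Z. HaoChen, C. Wei, A. Kumar, T. Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. NeurIPS, 2022.

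[4] R. Balestriero, Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. NeurIPS, 2022.

[5] A. Luthra, L. Bryant, T. Zhu, T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393.

[6] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[7] M. H. Sepanj, B. Ghojogh, S. Moradi, P. Fieguth. Centroid spectral coupling: Implicit alignment and representation diversity in self-supervised learning. arXiv:2611.22158.

[8] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[9] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. Amer. J. Math. 76, 1954.

[10] A. Ermolov, A. Siarohin, E. Sangineto, N. Sebe. Whitening for self-supervised representation learning. ICML, 2021.

[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65, 2002.

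[12] T. C. Kwok, L. C. Lau, A. Ramachandran. Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213.

[13] L. C. Lau, A. Ramachandran. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

[14] W. E. Donath, A. J. Hoffman. Lower bounds for the partitioning of graphs. IBM J. Res. Dev. 17, 1973.

[15] E. H. Lieb. Density functionals for Coulomb systems. Int. J. Quantum Chem. 24, 1983.

[16] M. Penz, R. van Leeuwen. Density-functional theory on graphs. arXiv:2106.15370.

[17] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist. 15, 1987.

[18] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM 61, 2014.

[19] P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. Ann. Inst. H. Poincaré Anal. Non Linéaire 1, 1984.

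[20] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[21] M. Yannakakis. Node- and edge-deletion NP-complete problems. STOC, 1978.

## A Related Works

**Spectral bounds with a potential.** The case $V=0$ of (2) and (3) is the familiar spectral solution [2–5]. For $B_1^2=B_2^2=k$, formula (2) is the Donath–Hoffman lower bound for partitioning a graph into $k$ equal parts [14]. Theorem 2 shows that this bound is, up to a universal factor, the least energy of an embedding as an equal-norm tight frame. The duality in Lemma 1 is that of density functional theory [15], where pure-state and ensemble values can differ on graphs [16]. We are not aware of an earlier bound on the ratio $\mathcal W^*/\Lambda$ that is uniform in the graph and the dimension.

**Frames and scaling.** The Schur–Horn theorem [9] decides whether prescribed norms and a prescribed second moment are compatible, but says nothing about energy. The closest quantitative results are the scaling bounds under expansion [12, 13]. The last step of Lemma 4 adapts Tyler's fixed-point equation [17] and the half-mass pseudorandomness condition of [13].

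**Other ingredients.** Bounding the mass of small balls by the second moment is an idea from [18]. Isolating clusters by an annulus of small mass is a concentration-compactness argument [19], and Section B.4 uses random Fourier features [20]. The main new ingredient is Lemma 3, which detaches a cluster with an exact identity for the second moment.

## B Proof of Theorem 3

### B.1 Proof sketch

We split the data into small heavy clusters and a diffuse remainder. Lemma 3 lets each cluster act as a single weighted vector whose direction is free. Lemma 4 maps the remainder so that its second moment is exactly $D_t$. The Schur–Horn theorem then chooses the free directions to supply what is missing. The target spectrum comes from the following observation.

**Lemma 2.** *Let $\gamma$ and $\rho\in\mathbb R^k_+$ be nonnegative and nonincreasing, with $\sum_{i\le j}\gamma_i\le\sum_{i\le j}\rho_i$ for all $j\le k$. Then there is $\tau\ge\max\{\gamma_k,\rho_k\}$ with $(\max\{\gamma_i,\tau\})_{i\le k}\prec\rho$.*

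*Proof.* By continuity, choose $\tau\ge\gamma_k$ so that the totals agree. The partial sums of the new vector equal those of $\gamma$ while $\gamma_i>\tau$, and are affine in the index from there to $k$. The partial sums of $\rho$ are concave in the index, which gives the majorization. Comparing last entries gives $\tau\ge\rho_k$. ∎

### B.2 Detaching clusters

For a measure $\nu$ and a weight $w\ge0$ with positive integral, write

$$
\operatorname{Var}_w\varphi=\min_{c\in\mathbb R}\int w(\varphi-c)^2d\nu=\frac{\iint w(x)w(y)(\varphi(x)-\varphi(y))^2\,d\nu\,d\nu}{2\int w\,d\nu}.
$$

This is superadditive in $w$. A set in the subscript stands for its indicator. Let $[t]=\min\{1,\max\{0,t\}\}$.

**Lemma 3.** *Let $h_i:X\to\mathbb R$ be finitely many functions, and put $U_i=\{h_i<2\}$ and $W_i=\{h_i\le1\}$. Assume that the $U_i$ are disjoint and that*

$$
\nu(0<h_i<2)<\tfrac1{100}\,\nu(h_i\le0).\tag{4}
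$$

*Let $\xi_i:U_i\to[-\frac1{20},\frac1{20}]$ and $\nu(W_i)-\frac15\operatorname{Var}_{W_i}\xi_i\le s_i\le\nu(W_i)$. Let $g:X\to\mathbb S^{k-1}$ take a constant value $g_i$ on each $U_i$. Then for any $a_i\in\mathbb S^{k-1}$ there is $F:X\to\mathbb S^{k-1}$ with*

$$
\int FF^\top d\nu=\int gg^\top d\nu+\sum_i s_i\big(a_ia_i^\top-g_ig_i^\top\big),\tag{5}
$$

$$
|F(x)-F(y)|\le|g(x)-g(y)|+12\max_i|h_i(x)-h_i(y)|+3\sum_{i:\,x,y\in U_i}|\xi_i(x)-\xi_i(y)|.\tag{6}
$$

*Proof.* Set $F=g$ outside $\bigcup U_i$. We construct $F$ on one $U_i$ and drop the index. Replacing $a$ by $-a$ if necessary, assume $c=\langle a,g\rangle\in[0,1]$. For $\psi\in[-\frac15,\frac\pi2]$ put

$$
q(\psi)=\sin\psi,\qquad p(\psi)=\sqrt{\cos^2\psi+c^2\sin^2\psi}-c\sin\psi .
$$

Then $p^2+2cpq+q^2=1$, so $pa+qg$ is a unit vector. It equals $g$ at $\psi=\pi/2$.

The function $p$ is $2$-Lipschitz and satisfies $0\le p\le2\cos\psi$. Hence $|pq|\le2$ and $pq$ is $4$-Lipschitz. For $|\psi|\le\frac15$ we have $p\ge0.78$ and $(pq)'\ge0.78\cdot0.98-0.4>\frac13$.

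For $t\in[0,1]$ and $|r|\le\frac3{20}$, define on $U$

$$
\chi_t=[h-1+t],\qquad \psi=\tfrac\pi2\chi_t+(1-\chi_t)(r+t\xi),\qquad F=p(\psi)a+q(\psi)g .
$$

Replacing $\xi$ by $-\xi$ if necessary, assume that $\chi_1$ and $(1-\chi_1)\xi$ have nonnegative covariance on $W$. We will choose $r$ and $t$ so that

$$
\int_Upq\,d\nu=0,\qquad \int_Uq^2d\nu=\nu(U)-s.\tag{7}
$$

*Choice of $r$.* Let $\nu_0=\nu(h\le0)$. On $\{h\le0\}$ we have $\psi=r+t\xi\in[-\frac15,\frac15]$. By (4), $\int_Upq$ increases in $r$ at rate at least $(\frac13-\frac4{100})\nu_0$. At $r=\frac3{20}$ it is at least $(\frac1{30}-\frac2{100})\nu_0>0$, and at $r=-\frac3{20}$ it is likewise negative. It therefore has a unique zero $r(t)$, which is continuous in $t$. Let $I(t)=\int_Uq^2d\nu$ at $r=r(t)$, and let $E=U\setminus W$.

*The endpoint $t=0$.* On $W$, the functions $p$ and $q$ take constant values $p_0\ge0.78$ and $q_0$. Since $p_0q_0\nu(W)=-\int_Epq$ and $p^2\le4(1-q^2)$, Cauchy–Schwarz and (4) give

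$$
q_0^2\nu(W)\le\frac{4\nu(E)}{p_0^2\nu(W)}\int_E(1-q^2)\le\int_E(1-q^2).
$$

Thus $I(0)\le\nu(E)$.

*The endpoint $t=1$.* Now $q=1$ on $E$, and $\psi=r+(\frac\pi2-r)\chi_1+(1-\chi_1)\xi$. By the choice of sign,

$$
\operatorname{Var}_W\psi\ge\operatorname{Var}_W\chi_1+\operatorname{Var}_W\big((1-\chi_1)\xi\big).
$$

Since $\chi_1$ vanishes on more than half the mass of $W$, we have $\int_W\chi_1^2\le2\operatorname{Var}_W\chi_1$. Therefore

$$
\operatorname{Var}_W\xi\le2\operatorname{Var}_W\big((1-\chi_1)\xi\big)+\tfrac1{200}\int_W\chi_1^2\le2\operatorname{Var}_W\psi .
$$

As $\sin^2\psi\ge4\psi^2/\pi^2$ and $2/\pi^2>\frac15$, we obtain $I(1)\ge\nu(E)+\frac15\operatorname{Var}_W\xi$.

*Conclusion.* The intermediate value theorem gives (7). Integrating $p^2+2cpq+q^2=1$ then gives $\int_Up^2=s$, and (5) follows.

The vector $pa+qg$ is $3$-Lipschitz in $\psi$. Hence, for $x,y\in U$,

$$
|F(x)-F(y)|\le6|h(x)-h(y)|+3|\xi(x)-\xi(y)|.
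$$

For $x\in U$ and $y\notin U$, we have $|F(x)-g(x)|\le6(2-h(x))\le6|h(x)-h(y)|$. These bounds and the triangle inequality give (6). ∎

### B.3 The diffuse part

**Lemma 4.** *There is a universal $\eta\in(0,1)$ with the following property. Let $v$ map $X$ to unit vectors, with $\int vv^\top d\nu\preceq\eta I$, and let $t=\nu(X)$. For every integer $k\ge\max\{1,t\}$ there is $g:X\to\mathbb S^{k-1}$, depending on $x$ only through $v(x)$, with $\int gg^\top d\nu=D_t$ and $\mathcal E(g)\lesssim\mathcal E(v)$.*

*Proof.* Merge points with equal values of $v$, so that the dependence requirement is automatic. Fix $\epsilon=2^{-22}$ and $c_0=2^{-13}$. We take a sufficiently large universal $t_0$ and then a sufficiently small $\eta$. If $|v(x)-v(y)|<1$ then $\langle v(x),v(y)\rangle>\frac12$, so

$$
(\nu\otimes\nu)\{|v(x)-v(y)|<1\}\le4\eta t.\tag{8}
$$

**Case 1: $t\le t_0$.** Let $Z(x)=\langle G,v(x)\rangle$ with $G$ a standard Gaussian vector. Let $\theta=1/(4t_0^2)$, and take $\eta\le1/(16t_0)$. By (8),

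$$
\mathbb E\,(\nu\otimes\nu)\{|Z(x)-Z(y)|\le\theta\}\le4\eta t+\theta t^2\le\tfrac12 .
$$

So with probability at least $\frac12$, every interval of length $\theta$ has mass at most $1$ under $Z$. Since $\mathbb E\,\mathcal E(Z)=\mathcal E(v)$, we can fix such a $Z$ with $\mathcal E(Z)\le2\mathcal E(v)$.

Let $\theta'=\theta/(404t_0)$. By averaging, some translate of the grid $\theta\mathbb Z$ has mass at most $\frac1{101}$ within distance $2\theta'$ of it. For its open cells $J_i$, put

$$
h_i(x)=2-\operatorname{dist}(Z(x),\mathbb R\setminus J_i)/\theta' .
$$

Keep the cells satisfying (4), and for these set $s_i=\nu(W_i)\le1$ and $\xi_i=0$. A discarded cell has at most $101$ times the mass of its part near the grid. Hence $s_0:=t-\sum_{i\ne0}s_i\le1$.

By Schur–Horn, $D_t=s_0a_0a_0^\top+\sum_{i\ne0}s_ia_ia_i^\top$ for suitable unit vectors. Apply Lemma 3 to the constant map $a_0$. The resulting map has second moment $D_t$ and energy at most $(12/\theta')^2\mathcal E(Z)$.

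**Case 2: $t>t_0$.** Let $\ell=\lfloor t\rfloor$ and $\bar\nu=\nu/t$. In this case the norms $\|\cdot\|_2$ and the variances of scalar functions refer to $\bar\nu$.

*Step 1: a random projection.* Define

$$
\Theta(\varphi)=\iint\big(1-8|\varphi(x)-\varphi(y)|\big)_+d\bar\nu\,d\bar\nu,
$$

$$
\operatorname{def}(\varphi)=\max\Big\{\|\varphi\|_2-1,\ \ 1-\sqrt{\operatorname{Var}_1\varphi},\ \ \tfrac1{16}\big(\Theta(\varphi)-\tfrac1{16}\big)\Big\}.
$$

Each of the three terms is $1$-Lipschitz on $L^2(\bar\nu)$. For $\varphi=\langle G,v\rangle$ with $G$ a standard Gaussian vector, each is therefore $\sqrt{\eta/t}$-Lipschitz in $G$. Each also has mean at most $2\eta$:

- The first does because $\mathbb E\|\varphi\|_2^2=1$.
- For the second, $\mathbb E\operatorname{Var}_1\varphi=1-|\int v\,d\bar\nu|^2\ge1-\eta/t$. The Gaussian Poincaré inequality then gives $\mathbb E\sqrt{\operatorname{Var}_1\varphi}\ge\sqrt{1-2\eta/t}$.
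- For the third, (8) gives $\mathbb E\Theta\le4\eta/t+1/(8\sqrt{2\pi})\le\frac1{16}$.

For $\eta\le\epsilon/4$, Gaussian concentration yields $\mathbb P(\operatorname{def}(\varphi)>\epsilon)\le3e^{-\epsilon^2t/(8\eta)}$.

Now let $G$ be a standard Gaussian matrix with $\ell$ rows, and let $\varphi_e=\langle e,Gv\rangle$ for $e\in\mathbb S^{\ell-1}$. Take an $\epsilon$-net with at most $(3/\epsilon)^\ell$ points. For small $\eta$, with probability at least $\frac34$ we have $\operatorname{def}(\varphi_e)\le\epsilon$ throughout the net. On this event $\sup_e\|\varphi_e\|_2\le\frac{1+\epsilon}{1-\epsilon}\le2$, so $\operatorname{def}(\varphi_e)\le3\epsilon$ for every $e$.

*Step 2: normalization.* Put

$$
Y=Gv/|Gv|,\qquad r=|Gv|/\sqrt\ell,\qquad \tilde\varphi_e=\sqrt\ell\,\langle e,Y\rangle=\varphi_e/r .
$$

Where $|r-1|\le\epsilon$, we have $|\tilde\varphi_e-\varphi_e|\le2\epsilon|\varphi_e|$. Elsewhere the difference is at most $\sqrt\ell\,|r-1|\le\sqrt\ell\,(r-1)^2/\epsilon$. Moreover $\mathbb E(r-1)^4\le\mathbb E(r^2-1)^4\le60/\ell^2$. So for $\ell\ge240/\epsilon^4$, the function $\sqrt\ell\,(r-1)^2/\epsilon$ has norm at most $\epsilon$ with probability at least $\frac34$. Consequently, with probability at least $\frac12$,

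$$
\operatorname{def}(\tilde\varphi_e)\le8\epsilon\qquad\text{for all }e.\tag{9}
$$

We also have $|Y(x)-Y(y)|\le2|G(v(x)-v(y))|/|Gv(x)|$. Cauchy–Schwarz and the moments of $\chi^2_\ell$ give, for $\ell\ge10$,

$$
\mathbb E\,\mathcal E(Y)\le4\sqrt{\frac{\ell(\ell+2)}{(\ell-2)(\ell-4)}}\;\mathcal E(v)\le8\,\mathcal E(v).
$$

Fix $G$ satisfying (9) and $\mathcal E(Y)\le16\,\mathcal E(v)$.

*Step 3: reweighted covariances.* By (9), $|\operatorname{Var}_1\tilde\varphi_e-1|\le c_0/16$ and $\Theta(\tilde\varphi_e)\le\frac18$. If $0\le\omega\le1$ and $\int\omega\,d\bar\nu\ge\frac12$, then

$$
8\iint\omega(x)\omega(y)|\tilde\varphi_e(x)-\tilde\varphi_e(y)|\,d\bar\nu\,d\bar\nu\ge\tfrac14-\tfrac18 .
$$

Cauchy–Schwarz gives $\operatorname{Var}_\omega\tilde\varphi_e\ge c_0$.

For $w:X\to[1,2]$, one of $w-1$ and $2-w$ is such an $\omega$. By superadditivity, all the numbers $\operatorname{Var}_w\tilde\varphi_e$ then lie, respectively, in

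$$
\big[1+\tfrac{15}{16}c_0,\ 2+\tfrac18c_0\big]\qquad\text{or}\qquad\big[1-\tfrac1{16}c_0,\ 2-\tfrac78c_0\big].
$$

Define

$$
m_w=\frac{\int wY\,d\nu}{\int w\,d\nu},\qquad \Sigma_w=\int w\,(Y-m_w)(Y-m_w)^\top d\nu .
$$

Since $e^\top\Sigma_we=(t/\ell)\operatorname{Var}_w\tilde\varphi_e$, the matrix $\Sigma_w$ has spectrum in $[\frac12,3]$ and condition number at most $2-c_0/2$. Also $|m_w|\le3/\sqrt\ell$ by (9).

*Step 4: a fixed point.* Put

$$
\Psi_w(x)=\Big(\Sigma_w^{-1/2}(Y(x)-m_w),\ \sqrt{(t-\ell)\big/\textstyle\int w\,d\nu}\,\Big),
$$

omitting the last coordinate if $t=\ell$. Then $\int w\,\Psi_w\Psi_w^\top d\nu=D_t$. Because $|Y|=1$, for large $t_0$ we have

$$
\frac{\max_x|\Psi_w|^2}{\min_x|\Psi_w|^2}\le\frac{(2-c_0/2)(1+|m_w|)^2+3/t}{(1-|m_w|)^2}\le2 .
$$

Thus $w\mapsto(\max_x|\Psi_w|^2)/|\Psi_w|^2$ is a continuous self-map of $[1,2]^X$. By Brouwer's theorem it has a fixed point. There $w|\Psi_w|^2$ is constant, and its integral is $\operatorname{tr}D_t=\nu(X)$, so the constant is $1$.

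The map $g=\sqrt w\,\Psi_w=\Psi_w/|\Psi_w|$, padded with zeros, has second moment $D_t$. Since $|\Psi_w|^2\ge\frac12$, it satisfies $|g(x)-g(y)|\le4|Y(x)-Y(y)|$. ∎

### B.4 Completion of the proof

If $\sigma=0$, take $f=0$. Otherwise we look for $f=|u|F$ with $|F|=1$. For unit vectors $a,a'$ and $r,r'\ge0$,

$$
|ra-r'a'|^2=(r-r')^2+rr'|a-a'|^2 .
$$

We may therefore discard the zeros of $u$, replace $\alpha_{xy}$ by $\alpha_{xy}|u(x)||u(y)|$, replace $\mu$ by $\nu=|u|^2\mu$, and assume $|u|=1$. After scaling $\nu$, we also assume $\sigma_k=1$, so that $\int uu^\top d\nu\preceq4I$.

We use the pseudometric

$$
\varrho(x,y)=\tfrac1{\sqrt2}\|u(x)u(x)^\top-u(y)u(y)^\top\|_F=\sqrt{1-\langle u(x),u(y)\rangle^2}\le|u(x)-u(y)|.
$$

Since $\int(1-\varrho(x,y)^2)\,d\nu(y)\le4$, every ball of radius $\frac12$ has mass at most $6$.

*Step 1: clusters.* Put $\delta=\eta/4$, $M=\lceil600/\delta\rceil$ and $L=6M+2$. Define $\varepsilon$ by

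$$
3ML\varepsilon=d_0:=\min\big\{\tfrac1{200},\sqrt{\delta/6}\big\}.
$$

All these constants are universal. Call $x$ *heavy* if its closed $\varepsilon$-ball has mass greater than $\delta$. Link heavy points at distance at most $L\varepsilon$, and let $P_i$ be the connected components.

Each $P_i$ has diameter at most $2ML\varepsilon$. Otherwise a chain starting at some $x\in P_i$ would contain, for each $j=0,\dots,M$, a point whose distance from $x$ lies in $[2jL\varepsilon,(2j+1)L\varepsilon]$. The $\varepsilon$-balls of these points are disjoint, lie within distance $d_0$ of $x$, and have total mass greater than $6$. This is impossible.

The sets $\{\varrho(\cdot,P_i)\le(3M+1)\varepsilon\}$ are disjoint and have diameter at most $d_0$, hence mass at most $6$. By pigeonholing, there is $r_i\in\{1,4,\dots,3M-2\}$ such that $h_i=\varrho(\cdot,P_i)/\varepsilon-r_i$ satisfies

$$
\nu(0<h_i\le3)\le6/M\le\delta/100 .\tag{10}
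$$

The set $\{h_i\le0\}$ contains the $\varepsilon$-ball of a heavy point, so (4) holds. Define $U_i,W_i$ as in Lemma 3. Every heavy point lies in some $U_i$.

*Step 2: the detachable masses.* Put

$$
s_i=\Big\|\int_{W_i}uu^\top d\nu\Big\|,\qquad \omega_i=\frac1{\nu(W_i)}\iint_{W_i\times W_i}\varrho^2\,d\nu\,d\nu\le6d_0^2\le\delta .
$$

Testing the matrix on $u(y)$ and averaging over $y\in W_i$ shows that $\nu(W_i)-\omega_i\le s_i\le\nu(W_i)$.

Let $\mathcal E_i$ be the part of $\mathcal E$ that comes from pairs in $U_i$. We claim that some $\xi_i:U_i\to[-\frac1{20},\frac1{20}]$ satisfies

$$
\operatorname{Var}_{W_i}\xi_i\ge5\omega_i,\qquad \mathcal E_i(\xi_i)\lesssim\mathcal E_i(u).\tag{11}
$$

If $\omega_i=0$, take $\xi_i=0$. Otherwise let $Z$ be a centered Gaussian process with $\mathbb E(Z_x-Z_y)^2=\varrho(x,y)^2$, which exists because $\varrho$ is Euclidean. Let $\xi=\frac1{20}\sin(200Z+\vartheta)$ with an independent uniform phase $\vartheta$. On $U_i$ we have $|\xi(x)-\xi(y)|\le10|Z_x-Z_y|$ and

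$$
\mathbb E(\xi(x)-\xi(y))^2=\tfrac1{400}\big(1-e^{-20000\varrho(x,y)^2}\big)\ge25\varrho(x,y)^2 .
$$

So $\operatorname{Var}_{W_i}\xi$ has mean at least $12.5\,\omega_i$ and, by Minkowski's inequality, second moment at most $7500\,\omega_i^2$. By Paley–Zygmund it exceeds $5\omega_i$ with probability at least $\frac1{192}$. Since $\mathbb E\,\mathcal E_i(\xi)\le100\,\mathcal E_i(u)$, some realization satisfies (11).

*Step 3: the remainder is diffuse.* Let $\nu'$ equal $\nu$ outside $\bigcup U_i$. On $U_i$, let it be the multiple of $\nu$ with total mass $\nu(U_i)-s_i$. This mass is at most $1.01\,\delta$.

Choose a universal integer $J\ge2$ with $4(1-\varepsilon^2)^{(J-2)/2}\le\delta$. Put

$$
\zeta_i=\tfrac\pi2[3-h_i],\qquad v=\Big(\cos\big(\textstyle\sum_i\zeta_i\big)\,u^{\otimes J},\ (\sin\zeta_i)_i\Big).
$$

At each point at most one $\zeta_i$ is nonzero. Hence $|v|=1$, the map $v$ is constant on each $U_i$, and

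$$
|v(x)-v(y)|\le(\sqrt J+2\pi/\varepsilon)\,|u(x)-u(y)| .\tag{12}
$$

Consider the two diagonal blocks of $\int vv^\top d\nu'$. The second is a diagonal matrix with entries at most $2\delta$, by (10). The first involves only points outside $\bigcup U_i$, none of which is heavy. By the Schur test for its Gram kernel, its norm is at most

$$
\max_{x\text{ not heavy}}\int|\langle u(x),u(y)\rangle|^Jd\nu(y)\le\delta+4(1-\varepsilon^2)^{(J-2)/2}\le2\delta .
$$

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Thus $\int vv^\top d\nu'\preceq\eta I$.

*Step 4: assembly.* Order the $s_i$ decreasingly, padding with zeros. For $j\le k$, let $Q$ project onto the span of one top eigenvector from each of the first $j$ matrices $\int_{W_i}uu^\top d\nu$. Then

$$
\sum_{i\le j}s_i\le\operatorname{tr}\Big(Q\int uu^\top d\nu\Big)\le\sum_{i\le j}\sigma_i .
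$$

Lemma 2 provides $\tau\ge1$ and $j<k$ such that $s_i\le\tau$ for $i>j$ and

$$
\sigma':=(s_1,\dots,s_j,\tau,\dots,\tau)\prec\sigma .
$$

Put $t=\nu'(X)/\tau$. Comparing totals gives $t+\sum_{i>j}s_i/\tau=k-j$.

Apply Lemma 4 to $v$ and $\nu'/\tau$, with values in the last $k-j$ coordinates of $\mathbb R^k$. We obtain $g$, constant on each $U_i$, with $\int gg^\top d\nu'=\tau D_t$ in those coordinates. By (12), $\mathcal E(g)\lesssim\mathcal E(u)$.

The matrix $I_{k-j}-D_t$ has the spectrum of $D_{k-j-t}$. Schur–Horn therefore gives unit vectors $a_i$, $i>j$, in the same coordinates, with

$$
\sum_{i>j}s_ia_ia_i^\top=\tau(I_{k-j}-D_t).
$$

For $i\le j$, let $a_i$ be the $i$-th coordinate vector.

By (11), Lemma 3 applies. It produces $F$ with

$$
\int FF^\top d\nu=\int gg^\top d\nu'+\sum_is_ia_ia_i^\top=\operatorname{diag}(\sigma').
$$

By (6) and (11), $\mathcal E(F)\lesssim\mathcal E(g)+\varepsilon^{-2}\mathcal E(u)+\sum_i\mathcal E_i(\xi_i)\lesssim\mathcal E(u)$. ∎

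## C Proofs of Theorems 1 and 2

For a map $u$, let $K_u$ be the operator on $L^2(\mu)$ with kernel $\langle u(x),u(y)\rangle$. Its nonzero eigenvalues are those of $S(u)$. In the same way, $K_{\bar u}$ on $L^2(\mathbb P_s)$ has the nonzero eigenvalues of $T(u)$.

### C.1 Proof of Lemma 1

(i) We first compute $\inf_f\{\mathcal L(f)+\int V|f|^2d\mu\}$ over all encoders. If $V$ is not admissible, the infimum is $-\infty$, because $\mathcal R(f)$ depends only on $\bar f$.

Suppose $V$ is admissible. Rotate $f$ so that $T(f)=\operatorname{diag}(c_1,\dots,c_k)$ with nonincreasing entries. The functions $\bar f_i$ are then orthogonal. Ky Fan's principle and summation by parts give, with $\infty\cdot0=0$,

$$
\mathcal L(f)+\int V|f|^2d\mu\ge\sum_{i\le k}\big\{\theta_ic_i+\lambda(c_i-1)^2\big\}\ge\sum_{i\le k}\Phi(\theta_i).
$$

Equality holds when the $\bar f_i$ are the first eigenfunctions of $Q_V$, scaled so that $c_i=(1-\theta_i/2\lambda)_+$, and each $f_i$ attains the infimum defining $Q_V(\bar f_i)$. Hence

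$$
\mathcal D=\sup_V\inf_f\Big\{\mathcal L(f)+\int V|f|^2d\mu-\beta(V)\Big\}.
$$

Averaging over a family as in (i) shows that $\mathcal D$ is at most the stated infimum.

Conversely, let $P(r)$ be the infimum of $\sum p_l\mathcal L(f_l)$ subject to $\sum p_l|f_l|^2=r$. This function is finite and convex on $\mathbb R_+^X$. The box $[B_1^2,B_2^2]^X$ lies in the interior of its domain, so $P$ has a minimizer $r_*$ on the box. By the optimality condition, there is a subgradient $-V$ at $r_*$ with $\int Vr_*\,d\mu=\beta(V)$. For every encoder $f$,

$$
\mathcal L(f)\ge P(|f|^2)\ge P(r_*)-\int V|f|^2d\mu+\beta(V).
$$

Thus $\mathcal D\ge P(r_*)$.

(ii) By Ky Fan, $\sum_{i\le k}\kappa_i(V)$ is the minimum of $\operatorname{tr}((H+V)K)$ over the compact convex set $\{0\preceq K\preceq I,\ \operatorname{tr}K=k\}$. Sion's minimax theorem lets us exchange this minimum with the supremum over $V$. Write $K=K_u$. The supremum over $V$ equals $\mathcal L_{\rm align}(u)$ if $u$ lies in the shell, and $+\infty$ otherwise. ∎

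### C.2 Proof of Theorem 2

The lower bound follows from Lemma 1(ii). If $\Lambda<\infty$, apply Theorem 3 to a minimizer $u$ from that lemma, with $\sigma=(1,\dots,1)$ and $\mathcal E=\mathcal L_{\rm align}$. ∎

### C.3 Proof of Theorem 1

The lower bound follows from Lemma 1(i). Take a family as in that lemma, and put

$$
A=\sum_lp_l\mathcal L_{\rm align}(f_l),\qquad R=\sum_lp_l\mathcal R(f_l),\qquad u=(\sqrt{p_l}\,f_l)_l .
$$

It suffices to find an encoder $f$ with $|f|=|u|$, $\mathcal L_{\rm align}(f)\lesssim A$ and $\mathcal R(f)\lesssim R+bA$.

*Step 1: spectra.* Let $s^\circ=\sum p_l\operatorname{sp}S(f_l)$ and $c^\circ=\sum p_l\operatorname{sp}T(f_l)$. Since $K_u=\sum p_lK_{f_l}$, and likewise for $K_{\bar u}$,

$$
\gamma:=\operatorname{sp}S(u)\prec s^\circ,\qquad \hat c:=\operatorname{sp}T(u)\prec c^\circ .
$$

Moreover $c^\circ\le s^\circ$ entrywise, $\sum(s^\circ_i-c^\circ_i)=A/2$, and $\sum(c_i^\circ-1)^2\le R$.

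Let $\phi(s)=(s-1)^2$ on $[0,1+6b]$, continued affinely with slope $12b$. Then $\phi$ is convex and $12b$-Lipschitz, $\phi(s)\le(s-1)^2$, and $\sqrt\phi$ is $1$-Lipschitz.

Lemma 2 gives $\tau\ge\gamma_k$ such that $\sigma=(\max\{\gamma_i,\tau\})_{i\le k}\prec s^\circ$. Therefore

$$
\Delta:=\sum_{i\le k}\phi(\sigma_i)\le\sum_{i\le k}\phi(s_i^\circ)\le R+6bA .\tag{13}
$$

We have $\tau\le\operatorname{tr}S(u)/k\le b$. Since $\phi(s)\ge(s-1)\min\{s-1,6b\}$ for $s\ge1$, it follows that

$$
\phi(s)\ge\tau s\qquad\text{whenever }s\ge\max\{2,4\tau\}.\tag{14}
$$

*Step 2: the encoder.* If $\tau\ge\frac12$, let $j$ be the number of $\gamma_i$ exceeding $4\tau$. If $\tau<\frac12$, let it be the number exceeding $\tau$. In both cases $j<k$.

In an eigenbasis of $S(u)$, write $u=(u',u'')$, where $u'$ consists of the top $j$ coordinates. Then $\operatorname{sp}S(u'')\prec(\sigma_{j+1},\dots,\sigma_k)$, and these entries lie in $[\tau,4\tau]$. Theorem 3 gives a map $f''$ into $\mathbb R^{k-j}$. The encoder $f=(u',f'')$ satisfies $|f|=|u|$ and $\mathcal L_{\rm align}(f)\lesssim A$.

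*Step 3: the off-diagonal block.* Let $N=\int u'f''^\top d\mu$. We use the inequality $\|\int vw^\top d\mu\|_F^2\le\|S(v)\|\operatorname{tr}S(w)$, valid for any two maps.

- If $\tau\ge\frac12$, then (14) gives $\|N\|_F^2\le4\tau\sum_{i\le j}\gamma_i\le4\Delta$.
- If $\tau<\frac12$, then $S(f'')=\tau I$. A row with $\gamma_i>2$ contributes at most $\tau\gamma_i\le\phi(\sigma_i)$. The remaining rows together contribute at most $2\tau(k-j)\le4(k-j)\phi(\tau)$. Again $\|N\|_F^2\le4\Delta$.

Let $s=\operatorname{sp}S(f)$ and $s'=\operatorname{sp}(S(u')\oplus S(f''))$. By convexity $\sum\phi(s_i')\le\Delta$, and by Hoffman–Wielandt $|s-s'|^2\le8\Delta$. Since $\sqrt\phi$ is $1$-Lipschitz,

$$
\sum_i\phi(s_i)\le2\Delta+16\Delta=18\Delta .\tag{15}
$$

*Step 4: the regularizer.* Let $c=\operatorname{sp}T(f)$. Then $c_i\le s_i$ and $\sum(s_i-c_i)=\mathcal L_{\rm align}(f)/2$. Also

$$
K_{\bar f}=K_{\bar u'}+K_{\bar f''}\preceq K_{\bar u}+4bI,
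$$

so $c_i\le\hat c_i+4b$.

If $\hat c_i\ge2b$, then $|c_i-1|\le3\hat c_i\le6(\hat c_i-1)$. By convexity, $\sum(\hat c_i-1)_+^2\le\sum(c_i^\circ-1)_+^2\le R$.

If $\hat c_i<2b$, then $c_i\le6b$, and hence $(c_i-1)^2=\phi(c_i)\le\phi(s_i)+12b(s_i-c_i)$.

Summing over $i$ and using (13) and (15),

$$
\mathcal R(f)\le36R+18\Delta+6b\,\mathcal L_{\rm align}(f)\lesssim R+bA .
$$

Thus $\mathcal L^*\lesssim(1+\lambda b)(A+\lambda R)$. Taking the infimum over families completes the proof. ∎

## D Remaining Proofs

### D.1 Proof of Proposition 1

(i) Take one image with three distinct views, and let $B=B_1=B_2$. A feasible encoder takes the values $\pm B$, so $|\bar f|\ge B/3$ and

$$
\mathcal L^*\ge\lambda(B^2/9-1)^2\ge\lambda B^4/144 .
$$

Now take a function on the views with mean $1$ and mean square $B^2$. Its risk is $2(B^2-1)$, and its three cyclic shifts form a family as in Lemma 1(i). Hence $\mathcal D\le2B^2$. Here $b=B^2$, and $\mathcal D>0$ by Theorem 1.

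For (ii) and (iii), take $B_1^2=B_2^2=k$, $|X|=k+1$ and $m=2$. An encoder is feasible for $\mathcal W^*$ exactly when the Gram matrix of the vectors $\sqrt{\mu(x)}f(x)$ is $I-ww^\top$ with $w_x^2=1-k\mu(x)$.

(ii) Let three images have as their views the endpoints of the three edges of a triangle, with each vertex of mass $2/(3k)$. Add $k-2$ isolated views of mass $1/k$. Then $w_x^2=\frac13$ on the triangle. The three cosines are therefore $\pm\frac12$, with negative product, and their average is at most $\frac16$.

In Lemma 1(ii) we may instead take all three cosines equal to $\frac14$, with the isolated views orthogonal to everything else. The triangle then contributes the eigenvalues $1,\frac12,\frac12$ to $S(u)$. Hence

$$
\mathcal W^*/\Lambda\ge\frac{1-1/6}{1-1/4}=\frac{10}9,
$$

and $\Lambda>0$ by Theorem 2.

(iii) Let the images be the edges of a cubic graph on $k+1$ vertices, uniformly distributed, with their endpoints as views. Then $w_x=\epsilon_x/\sqrt{k+1}$ with arbitrary signs $\epsilon_x$, and $\langle f(x),f(y)\rangle=-\epsilon_x\epsilon_y$ for $x\ne y$. Minimizing $\mathcal L_{\rm align}$ is the maximum cut problem, which is NP-hard on cubic graphs [21]. The problem in Lemma 1(ii) is a semidefinite program in $K_u$. ∎

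### D.2 Proof of Corollary 1

(i) Let $f_0$ consist of the first $k$ orthonormal eigenfunctions of $H$, and let $\Pi$ be the group. Put $u=|\Pi|^{-1/2}(f_0\circ\pi)_{\pi\in\Pi}$. By transitivity $|u|^2=k$. Also $S(u)\preceq I$ and $\mathcal L_{\rm align}(u)=\sum_{i\le k}\kappa_i(0)$. Apply Lemma 1(ii) and Theorem 2.

(ii) Put $u=\sqrt k\,f_0/|f_0|$. Then $|u|^2=k$ and $S(u)\preceq S(f_0)=I$. Projection onto a ball is a contraction, so $\mathcal L_{\rm align}(u)\le\mathcal L_{\rm align}(f_0)$. Conclude as in (i).

(iii) The normalized indicators of the isolated views form an encoder with zero risk. For the lower bound, take $V=\gamma\mathbf 1_O\ge0$. If $\int_{X_0}\varphi\,d\mu=0$, then

$$
\langle\varphi,(H+V)\varphi\rangle\ge\gamma\int\varphi^2d\mu\ge\gamma\,\mathbb E\bar\varphi^2 .
$$

The hypothesis is a single linear condition on $\bar\varphi$, because the views of each image lie entirely in $X_0$ or entirely in $O$. Hence $\theta_1(V)\ge0$ and $\theta_2(V)\ge\gamma$. Since $\Phi$ is nondecreasing and $\Phi(0)=0$, formula (3) gives

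$$
\mathcal L^*\ge\mathcal D\ge(k-1)\Phi(\gamma)-\gamma B_2^2\,\mu(O).\qquad ∎
$$
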